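\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}

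\title{Hiding Crowd Sensors Without a Trusted Estimator: A Dichotomy, and the Exact Error Exponent for Decoupled Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time-invariant system is measured by one randomly selected crowd sensor per step, and the identities of the sensors must be hidden from an adversary who knows the state. The least mean-square error $D(\epsilon)$ at mutual-information leakage rate $\epsilon$ is studied over all estimators, linear or not, whose entire memory is public. The noises are nondegenerate Gaussian, the selections are i.i.d., and the non-private Kalman filter is assumed to have finite error. A dichotomy is proved as $\epsilon\to0$. If no nonzero, strictly unstable, invariant subspace is spanned by directions that are each invisible to some sensor, then $D(\epsilon)$ is at most polynomial in $1/\epsilon$. Otherwise it lies between $\exp(c\epsilon^{-\beta})$ and $\exp(K/\epsilon)$ for some $c,\beta,K>0$, although hidden memory always permits error $O(1/\epsilon)$. When the system consists of decoupled sites with scalar outputs and each sensor visits one site, the exponent is found exactly: $\epsilon\ln D(\epsilon)\to2\sum_jh_j\ln(1/q_j)$, where $h_j$ is the topological entropy of site $j$ and $q_j$ is the probability that it is visited.
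\end{abstract}

\section{Introduction}
Crowd sensing builds estimates of traffic, pollution, and similar quantities from measurements contributed by personal devices~\cite{ganti}. A published estimate carries traces of its contributors: when it suddenly becomes accurate at some location, somebody was there. Farokhi~\cite{farokhi} formalized this for a linear system that is observed at each step by a randomly selected sensor, and measured leakage by the mutual information rate between the sensor identities and the estimates, given the true state. The estimator in~\cite{farokhi} is a Luenberger observer with noise injected into its recursion. Its only memory is the published estimate, so each contributor could perform the update locally and nobody would have to be trusted with raw data. That paper asks whether every leakage level can be reached, and at what cost in accuracy. Its Corollary~1 states that enough noise reaches any level. Section~\ref{sec:numerical} shows that this can fail when the sensors have different output matrices, which leaves both questions open.

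Most work on private estimation protects the state or a process that drives it, using differential privacy~\cite{leny}, mutual information~\cite{weng}, or pointwise maximal leakage~\cite{liu}. For unstable systems, bounded error can force a positive rate of leakage about the state~\cite{leong}. Such results do not apply here, since our adversary already knows the state. The static counterpart of our problem is Kolchinsky's redundancy bottleneck~\cite{rb}, whose zero-leakage Gaussian case is treated in~\cite{gaussrb}. Computation with public memory corresponds to the sequentially interactive local model of differential privacy~\cite{duchi}, which is equivalent to pure pan-privacy under repeated intrusions~\cite{amin}. Exponential gaps between the local and trusted models are known for learning parities~\cite{klnrs}. We are not aware of an earlier lower bound on the cost of hiding the sensors of a dynamical system with public memory.

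In this paper, we consider all estimators with public memory, under nondegenerate Gaussian noises, i.i.d.\ sensor selection, and finite non-private error. We show that every positive leakage level can be reached with finite error. A finite subspace recursion decides whether the cost is polynomial in $1/\epsilon$ or exponential in a power of $1/\epsilon$. The second case can occur even if each sensor alone makes the system observable. For decoupled sites with scalar or full-state outputs, where each sensor visits one site, we obtain the exact exponent. It is a privacy counterpart of the data-rate theorem~\cite{nair,tatikonda}. Our proofs borrow the entropy recursion behind that theorem, variance-based triggering~\cite{trimpe}, and the use of small-set expansion to limit common information, which goes back to Ahlswede and G\'acs~\cite{ahlswede}.

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:result} states the results. Section~\ref{sec:numerical} gives examples and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

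\subsection{Notation}
We write $x[a:b]=(x[a],\dots,x[b])$. Mutual information, differential entropy, and relative entropy are denoted by $I$, $H$, and $\KL$, in nats. The topological entropy of a square matrix is $h(A)=\sum_\lambda\max\{0,\ln|\lambda|\}$, with eigenvalues counted by multiplicity. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the system and the crowd, but not on time, on $\epsilon$, or on the estimator.

\section{Problem Formulation}\label{sec:problem}
Following~\cite{farokhi}, consider
\begin{align}
\x[k+1]&=A\x[k]+\w[k],\\
\y[k]&=C_{\s[k]}\x[k]+\mathbf{v}_{\s[k]}[k],
\end{align}
where $\x[k]\in\R^n$ and $\s[k]\in\S=\{1,\dots,m\}$ is the sensor selected at time $k\geq0$.

\begin{assumption}\label{as:noise}
The vectors $\x[0]$, $\w[k]$, and $\mathbf{v}_i[k]$ are zero-mean Gaussian with covariances $X_0,W,V_i\succ0$. The selections satisfy $\P\{\s[k]=i\}=p(i)>0$. All these variables are mutually independent.
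\end{assumption}

Let $\hx^\circ[k]$ be the Kalman prediction of $\x[k]$ from $\s[0:k-1]$ and $\y[0:k-1]$. Let $P^\circ[k]$ be its error covariance given the selections.

\begin{assumption}\label{as:kalman}
The non-private error is finite:
\begin{align*}
D_0:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\trace P^\circ[k]<\infty.
\end{align*}
\end{assumption}

Without Assumption~\ref{as:kalman}, no estimator has finite error. Both assumptions are in force throughout.

\begin{definition}[Public Estimator]\label{def:public}
A public estimator consists of measurable maps $\phi_k,\psi_k$ that generate messages and estimates by
\begin{align*}
\z[k]&=\phi_k(\z[0:k-1],\s[k],\y[k],\bxi[k]),\\
\hx[k+1]&=\psi_k(\z[0:k]),\qquad \hx[0]=0.
\end{align*}
The messages take values in standard Borel spaces. The variables $\bxi[k]$ are independent of each other and of the variables in Assumption~\ref{as:noise}.
\end{definition}

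Messages may have any size and may depend on the whole public history. The restriction is that nothing secret is carried from one step to the next, by the operator or by the sensors. This describes, for instance, a large crowd in which each contributor acts once and $\s[k]$ is the contributor's location or device type.

With $\e[k]=\hx[k]-\x[k]$, the error and the leakage are
\begin{align}
\mathfrak{P}&:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\|\e[k]\|^2,\\
\mathfrak{I}&:=\limsup_{T\to\infty}\frac{1}{T+1}I(\s[0:T];\z[0:T]\,|\,\x[0:T]).\label{eq:leak}
\end{align}
The observer of~\cite{farokhi},
\begin{align}\label{eq:observer}
\hx[k+1]=A\hx[k]+L(\y[k]-C_{\s[k]}\hx[k])+\bxi[k],
\end{align}
with $\bxi[k]\sim\mathcal N(0,\Xi)$, is a public estimator with $\z[k]=\hx[k+1]$. For it, \eqref{eq:leak} is the leakage rate used there.

\begin{definition}[Optimal Trade-off]
A public estimator is $\epsilon$-private if $\mathfrak I\leq\epsilon$. The infimum of $\mathfrak P$ over all $\epsilon$-private public estimators is $D(\epsilon)$.
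\end{definition}

Our objective is to find how $D(\epsilon)$ grows as $\epsilon\to0$.

\section{Results}\label{sec:result}
We begin with a benchmark. A trusted operator can keep the Kalman filter secret and perturb only its output, a standard technique~\cite{leny}.

\begin{proposition}\label{prop:trusted}
Let $\z[k]=\hx[k+1]=\hx^\circ[k+1]+\bxi[k]$ with $\bxi[k]\sim\mathcal N(0,\frac{D_0}{2\epsilon}I)$. This estimator, which has hidden memory, satisfies $\mathfrak I\leq\epsilon$ and $\mathfrak P=D_0(1+\frac{n}{2\epsilon})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

For public estimators, the answer depends on the geometry of the crowd. Let $\cX_u$ be the real spectral subspace of $A$ for the eigenvalues with $|\lambda|>1$, and let $n_u=\dim\cX_u$.

\begin{definition}[Blind Subspace]
A nonzero subspace $\cU\subseteq\cX_u$ is blind if
\begin{align*}
A\cU=\cU\quad\text{and}\quad\cU=\sum_{i\in\S}(\cU\cap\ker C_i).
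\end{align*}
\end{definition}

To test for a blind subspace, compute
\begin{align}\label{eq:recursion}
\cU_0=\cX_u,\qquad\cU_{l+1}=A\sum_{i\in\S}(\cU_l\cap\ker C_i).
\end{align}
By induction, these subspaces decrease and contain every blind subspace. They are constant from $l=n_u$ on, and counting dimensions shows that a nonzero fixed point is blind. Hence a blind subspace exists if and only if $\cU_{n_u}\neq\{0\}$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Under Assumptions~\ref{as:noise} and~\ref{as:kalman}, there are constants $c,K,\beta>0$ such that the following hold for all sufficiently small $\epsilon>0$.
\begin{enumerate}
\item[(a)] If there is no blind subspace, then $D(\epsilon)\leq K\epsilon^{-2n}$.
\item[(b)] If there is a blind subspace, then
\begin{align*}
\exp(c\epsilon^{-\beta})\leq D(\epsilon)\leq\exp(K/\epsilon).
\end{align*}
\item[(c)] If some $C_i$ annihilates a possibly complex eigenvector of $A$ with eigenvalue $|\lambda|>1$, then (b) holds with $\beta=1$.
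\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for the upper bounds and Appendix~\ref{app:lower} for the lower bound in (b). For (c), apply Proposition~\ref{prop:entropy} below to the span of the real and imaginary parts of the eigenvector.
\end{proof}

Thus, giving up the trusted operator has a superpolynomial cost exactly when a blind subspace exists. The difficulty in (b) is that an informative message need not leak anything. If earlier messages have made the views of the sensors dependent, then all sensors may be able to compute the same new function of the state. The estimator for (a) exploits this, and the proof of (b) limits it for every nonlinear estimator.

When some sensors see nothing of an unstable invariant subspace, the lower bound can be made explicit.

\begin{proposition}\label{prop:entropy}
Let $\cV_1,\dots,\cV_J\subseteq\cX_u$ be nonzero $A$-invariant subspaces. Suppose that the sets $\S_j=\{i:C_i\cV_j\neq\{0\}\}$ are pairwise disjoint and that $q_j:=p(\S_j)<1$. Let $r_j$ be the codimension of $\cV_j\cap\bigcap_i\ker C_i$ in $\cV_j$. Then $q_j>0$, $r_j\geq1$, and
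\begin{align*}
\liminf_{\epsilon\to0}\epsilon\ln D(\epsilon)\geq2\sum_{j=1}^J\frac{h(A|_{\cV_j})}{r_j}\ln\frac1{q_j}.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

This bound is attained in the basic model of location privacy, where the secret is the site that each contributor visited.

\begin{theorem}[Exact Exponent]\label{thm:exact}
Let Assumptions~\ref{as:noise} and~\ref{as:kalman} hold. Let $x=(x^1,\dots,x^J)$ and $A=\diag(A_1,\dots,A_J)$. Suppose that $\S$ is partitioned into nonempty groups $\S_1,\dots,\S_J$ with $C_ix=G_jx^j$ for $i\in\S_j$, and put $q_j=p(\S_j)$. Suppose that, for each $j$, either
\begin{enumerate}
\item[(i)] $G_j$ is a row vector, and $h_j:=h(A_j)$; or
\item[(ii)] $G_j$ has full column rank, and $h_j:=\max\{0,\ln\varrho_j\}$, where $\varrho_j$ is the spectral radius of $A_j$.
\end{enumerate}
Then
\begin{align}\label{eq:exact}
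\lim_{\epsilon\to0}\epsilon\ln D(\epsilon)=2\sum_{j=1}^Jh_j\ln\frac1{q_j}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Formula~\eqref{eq:exact} can be read as follows. Site $j$ produces $h_j$ nats of uncertainty per step. At error level $D$, one report removes about $\frac12\ln D$ nats. It also proves that the contributor is at site $j$, which leaks $\ln(1/q_j)$ nats. No use of noise, quantization, or decoy reports improves on the resulting exponent. The noise covariances do not affect it, and the process noise may be correlated across sites.

\section{Numerical Illustration}\label{sec:numerical}
We evaluate three examples in closed form.

First, let $A=1.2$, $C_1=1$, $C_2=0$, $V_1=V_2=W=1$, and $p(1)=p(2)=1/2$. The error variance of the observer~\eqref{eq:observer} converges exactly when $(1.2-L)^2+1.2^2<2$. This holds for $L=1.2$ and forces $L>0.45$. Put $\sigma^2=L^2+\Xi$. At step $k$, the adversary knows $\e[k]$ and sees $-LC_{\s[k]}\e[k]$ in Gaussian noise of variance $\sigma^2$. For $k\geq1$, the error $\e[k]$ has an independent $\mathcal N(0,\sigma^2)$ summand, so $\P\{|\e[k]|\geq\sigma\}\geq0.3$. Therefore every such $L$ and every $\Xi$ give
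\begin{align*}
\mathfrak I\geq0.3\,I(\mathbf b;0.45\,\mathbf b+\mathbf n)>0,
\end{align*}
where $\mathbf b$ is uniform on $\{0,1\}$ and $\mathbf n$ is an independent standard Gaussian. This contradicts~\cite[Corollary~1]{farokhi}, whose proof keeps the limiting error covariance fixed while $\Xi$ grows. The issue does not arise when all $C_i$ are equal, as in the example of that paper. By Theorem~\ref{thm:dichotomy}(c), other public estimators reach every $\epsilon>0$, and $\ln D(\epsilon)$ is of order $1/\epsilon$.

Second, let $A=\diag(2,b)$ with $0<b<2$, $C_1=[1\;\;1]$, and $C_2=[1\;\;{-1}]$. Any two consecutive measurements determine the state up to noise, so Assumption~\ref{as:kalman} holds. If $b\leq1$, then $\cX_u$ is the first axis, which meets both kernels trivially, and $D(\epsilon)$ is polynomially bounded. If $b>1$, the two kernels span $\cX_u=\R^2$. Then $D(\epsilon)\geq\exp(c\epsilon^{-\beta})$, although either sensor alone would suffice for estimation.

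Third, let $A=\diag(1.2,1.05)$ and let sensor $j$ measure coordinate $j$. Assumption~\ref{as:kalman} holds when $(1-q_j)A_j^2<1$ for both sites~\cite{sinopoli}. Uniform selection gives $\epsilon\ln D(\epsilon)\to0.320$, to three decimals. By Gibbs' inequality, \eqref{eq:exact} is smallest when $q_j$ is proportional to $h_j$. Here that choice is $q\approx(0.789,0.211)$. It satisfies Assumption~\ref{as:kalman} and lowers the limit to $0.238$.

\section{Conclusions and Future Work}\label{sec:conc}
Under Assumptions~\ref{as:noise} and~\ref{as:kalman}, a crowd can hide its sensors at polynomial cost with public memory if and only if it has no blind subspace. For the decoupled sites of Theorem~\ref{thm:exact}, the optimal exponent has a closed form. One gap remains in Theorem~\ref{thm:dichotomy}(b): when every sensor sees every unstable eigenvector, we prove only that some $\beta>0$ works, and we do not know whether $\beta=1$ does. The degree in part (a) has not been optimized. Singular process noise and limited hidden memory are also left open.

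\appendices

\section{Preliminaries and Proof of Proposition~\ref{prop:trusted}}\label{app:prelim}
Let $\bxi\sim\mathcal N(0,\sigma^2I)$ be independent of $(\mathbf a,\mathbf b,\mathbf r)$. Comparing the conditional law of $\mathbf r+\bxi$ with $\mathcal N(0,\sigma^2I)$ gives
\begin{align}\label{eq:gauss}
I(\mathbf a;\mathbf r+\bxi\,|\,\mathbf b)\leq\E\|\mathbf r\|^2/(2\sigma^2).
\end{align}
Since $\x[T+1]$ is independent of the selections given $\x[0:T]$, adding it to the conditioning in~\eqref{eq:leak} cannot decrease the mutual information. Proposition~\ref{prop:trusted} then follows from~\eqref{eq:gauss} with $\mathbf r=\hx^\circ[1:T+1]-\x[1:T+1]$.

For a public estimator, let $Q_{k,i}$ be the law of $\z[k]$ given $\z[0:k-1]$, $\x[k]$, and $\s[k]=i$. It depends on $\x[k]$ only through $C_i\x[k]$. Put
\begin{align*}
\overline Q_k=\sum_ip(i)Q_{k,i},\qquad\ell_k=\sum_ip(i)\KL(Q_{k,i}\|\overline Q_k).
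\end{align*}
Then $0\leq\ell_k\leq\ln m$. Given all states and the earlier messages, $\z[k]$ has law $\overline Q_k$. Given all selections as well, it has law $Q_{k,\s[k]}$. As in~\cite{farokhi}, the chain rule therefore yields
\begin{align}\label{eq:chain}
\mathfrak I=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\ell_k.
\end{align}

Let $C$ be the stack of $C_1,\dots,C_m$. The pair $(A,C)$ is detectable. Otherwise, since $W\succ0$, the error would diverge even if all sensors reported at every step, contrary to Assumption~\ref{as:kalman}.

\begin{lemma}\label{lem:word}
There is a word $\omega\in\S^\nu$, $\nu\geq1$, with the following property. Given any selections with $\s[k:k+\nu-1]=\omega$, a fixed linear function of $\y[k:k+\nu-1]$ estimates $\x[k+\nu]$ with mean-square error at most $K$.
\end{lemma}
\begin{proof}
Let $\cX_+$ be the spectral subspace for $|\lambda|\geq1$. Choose $\omega=(\omega_0,\dots,\omega_{\nu-1})$ to minimize the dimension of
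\begin{align*}
\mathcal Z=\{x\in\cX_+:C_{\omega_l}A^lx=0,\ 0\leq l<\nu\}.
\end{align*}
Extending $\omega$ cannot shrink $\mathcal Z$, so $CA^lA^\nu\mathcal Z=\{0\}$ for all $l\geq0$. Detectability and the invertibility of $A$ on $\cX_+$ give $\mathcal Z=\{0\}$. Hence $\x[k+\nu]$ is a linear function of the measurements, the noises in the window, and the stable component of $\x[k]$. The last two have bounded second moments and are independent of the selections.
\end{proof}

The covariance $P^\circ$ evolves by the maps
\begin{align*}
\mathcal R_i(P)=A(P^{-1}+C_i^\top V_i^{-1}C_i)^{-1}A^\top+W.
\end{align*}
These are monotone and jointly homogeneous of degree one in $(P,V_i,W)$. Consequently, Assumption~\ref{as:kalman} is unaffected if $X_0,W,V_i$ are replaced by other positive definite matrices. Also, $\mathcal R_i(tP)\preceq t\mathcal R_i(P)$ for $t\geq1$.

\begin{lemma}\label{lem:skip}
Let $\Lambda\geq1$ and $P[0]=X_0$. Suppose that at each step either $P[k+1]=\mathcal R_{\s[k]}(P[k])$, or $\|P[k]\|\leq\Lambda$ and $P[k+1]=AP[k]A^\top+W$. Then $P[k]\preceq K\Lambda P^\circ[k]$ for all $k$.
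\end{lemma}
\begin{proof}
Take $K=(\|A\|^2+\|W\|)\|W^{-1}\|\geq1$. A step of the first kind preserves the inequality. After a step of the second kind, $P[k+1]\preceq K\Lambda W\preceq K\Lambda P^\circ[k+1]$.
\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:dichotomy}}\label{app:upper}
\emph{Part (b).} Alternate silences of $N$ steps with bursts. In a burst, $(\s[k],\y[k])$ is published in groups of $\nu$ steps until the selections in a group equal $\omega$. The estimate is the Kalman prediction from the published data. Its covariance $P[k]$ follows the usual recursion, since the schedule depends only on the selections.

The burst lengths are i.i.d.\ with finite mean, and at most $T/N+1$ bursts begin before time $T$. Hence~\eqref{eq:chain} gives $\mathfrak I\leq K/N$. By Lemma~\ref{lem:word}, each silence begins with $\|P[k]\|\leq K$, so $\|P[k]\|\leq e^{KN}$ throughout it. Lemma~\ref{lem:skip} gives $\mathfrak P\leq Ke^{KN}D_0$. Take $N=\lceil K/\epsilon\rceil$.

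\emph{Part (a).} Let $\Pi_u$ be the spectral projection onto $\cX_u$, and put $\Pi_c=I-\Pi_u$ and $n_c=n-n_u$. Let $N=\lceil2\nu(1+\ln m)/\epsilon\rceil$. During the first $\nu$ steps of each block of $N$ steps, the message includes $(\s[k],\y[k])$. These steps contribute at most $\epsilon/2$ to~\eqref{eq:chain}, whatever else is sent.

Let $\check\x[k]$ be the estimate of Lemma~\ref{lem:word} from the last published occurrence of $\omega$, propagated by $A$. Set it to zero before the first occurrence. The number of blocks since the last occurrence has a geometric tail, and $\|A^l\Pi_c\|\leq K(1+l)^{n_c-1}$. Therefore
\begin{align}\label{eq:center}
\E\|\Pi_c(\x[k]-\check\x[k])\|^2\leq KN^{2n_c}.
\end{align}
If $n_u=0$, this completes the proof.

Otherwise, run the following observer in parallel, in cycles of $n_u$ steps. At the start of each cycle, replace the component $\Pi_c\hx$ by $\Pi_c\check\x$. For $0\leq l<n_u$, let $M_l$ be the orthogonal projection onto the orthogonal complement of $\sum_i(\cU_l\cap\ker C_i)$ in $\cU_l$. Since $M_l$ vanishes on $\cU_l\cap\ker C_i$, there are matrices $F_{l,i}$ with $F_{l,i}C_i=M_l$ on $\cU_l$. At step $l$ of a cycle, the contributor publishes
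\begin{align*}
\boldsymbol\zeta=F_{l,\s}(\y-C_\s\hx)+\bxi,\qquad\bxi\sim\mathcal N(0,\sigma_l^2I),
\end{align*}
and the next estimate is $A(\hx+\boldsymbol\zeta)$.

We decompose $\x-\hx=\bu_l+\mathbf b_l$ with $\bu_l\in\cU_l$, starting from $\bu_0=\Pi_u(\x-\hx)$ and $\mathbf b_0=\Pi_c(\x-\check\x)$. With $\mathbf r=F_{l,\s}(C_\s\mathbf b_l+\mathbf v_\s)$, we have $\boldsymbol\zeta=M_l\bu_l+\mathbf r+\bxi$. The decomposition continues with
\begin{align*}
\bu_{l+1}&=A(\bu_l-M_l\bu_l)\in\cU_{l+1},\\
\mathbf b_{l+1}&=A(\mathbf b_l-\mathbf r-\bxi)+\w.
\end{align*}
The vector $\bu_l$ is a function of the states and the earlier messages. Suppose that $B_l\geq1$ bounds $\E\|\mathbf b_l\|^2$ in every cycle. By~\eqref{eq:gauss}, a step that publishes only $\boldsymbol\zeta$ has $\E\ell_k\leq KB_l/\sigma_l^2$. Choose $\sigma_l^2=2KB_l/\epsilon$, so that $\mathfrak I\leq\epsilon$. We may then take $B_{l+1}=KB_l/\epsilon$, and $B_0=KN^{2n_c}$ by~\eqref{eq:center}.

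Since there is no blind subspace, $\bu_{n_u}=0$. Each cycle therefore ends with mean-square error at most $KN^{2n_c}\epsilon^{-n_u}\leq K\epsilon^{-2n}$. Up to a constant, this also bounds $\E\|\bu_l\|^2$ throughout the next cycle. Thus $\mathfrak P\leq K\epsilon^{-2n}$.

\section{Proof of the Lower Bound in Theorem~\ref{thm:dichotomy}(b)}\label{app:lower}
We follow one process-noise input along the blind subspace. With suitable side information, its posterior stays close to a Gaussian of exponentially growing width for about $\epsilon^{-\beta}$ steps. The key is that one message increases the squared distance $v$ from Gaussianity only by a superlinear power of $v$ and a leakage term.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. Let $\cK_1,\dots,\cK_m$ be subspaces with sum $\R^d$, and let $\Pi_i$ be the orthogonal projection onto $\cK_i^\perp$. We use the geometric Brascamp--Lieb inequality~\cite{barthe}: if orthogonal projections $\Pi_i'$ and weights $a_i>0$ satisfy $\sum_ia_i\Pi_i'=I$, then
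\begin{align*}
\int_{\R^d}\prod_i\varphi_i(\Pi_i'x)^{a_i}\,dx\leq\prod_i\Big(\int_{\operatorname{range}\Pi_i'}\varphi_i\Big)^{a_i}
\end{align*}
for all integrable $\varphi_i\geq0$. Since $\bigcap_i\cK_i^\perp=\{0\}$, there is $\alpha\in(0,1/2]$ with $\frac{1+2\alpha}{m}\sum_i\Pi_i\preceq I$. Complete this sum to the identity with rank-one projections, and take the $\varphi_i$ to be indicators times Gaussian densities. For Borel sets $E_i$ that are invariant under translation by $\cK_i$, this gives
\begin{align}\label{eq:BL}
\gamma\Big(\bigcap_iE_i\Big)\leq\max_i\gamma(E_i)^{1+2\alpha}.
\end{align}

\begin{lemma}\label{lem:rigid}
Let $f\geq0$ satisfy $\int f^2d\gamma=1$, and put $v=1-(\int fd\gamma)^2$. Let $g,g_1,\dots,g_m$ be measurable maps from $\R^d$ to the unit sphere of a separable real Hilbert space, with $g_i$ invariant under translation by $\cK_i$. If $\int f^2\sum_i\|g-g_i\|^2d\gamma\leq\ell$, then
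\begin{align*}
1-\Big\|\int fg\,d\gamma\Big\|^2\leq v+K(v^{1+\alpha}+\ell^{1/3}),
\end{align*}
where $K$ depends only on the subspaces.
\end{lemma}
\begin{proof}
We may assume $\ell>0$. Put $\tau=\ell^{1/6}$ and $\delta=2\ell^{2/3}+4v$. If $\delta>1$, the claim holds for large $K$, so let $\delta\leq1$. Define $B=\{\max_i\|g-g_i\|>\tau\}$. Then
\begin{align}\label{eq:basic}
\int_Bf^2d\gamma\leq\ell^{2/3},\qquad\int(f-1)^2d\gamma\leq2v.
\end{align}
Since $1\leq2f^2+2(f-1)^2$, it follows that $\gamma(B)\leq\delta$.

We first show that $g$ is nearly constant. Choose linear maps $T_i:\R^d\to\cK_i$ with sum $I$, and let $S_j=T_1+\dots+T_j$. For independent $\theta,\theta'\sim\gamma$, define $\theta^j=S_j\theta'+(I-S_j)\theta$ for $0\leq j\leq m$. Each $\theta^j$ is a nondegenerate Gaussian, so its density relative to $\gamma$ lies in $L^q(\gamma)$ for some $q>1$. H\"older's inequality gives $\P\{\theta^j\in B\}\leq K\delta^a$ for some $a>0$ that depends only on the subspaces. Since $\theta^j-\theta^{j-1}\in\cK_j$, we have $\|g(\theta)-g(\theta')\|\leq2m\tau$ whenever no $\theta^j$ lies in $B$. Fixing a suitable $\theta'$ gives a unit vector $g_*$ with
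\begin{align*}
\gamma\{\|g-g_*\|>2m\tau\}\leq K\delta^a.
\end{align*}

Next we raise the exponent above one. Let
\begin{align*}
F_t&=\{\|g-g_*\|>2t\tau\}\setminus B,\\
E_i&=\{\|g_i-g_*\|>(2t+1)\tau\}.
\end{align*}
Then $F_{t+1}\subseteq E_i\subseteq B\cup F_t$ for every $i$. By~\eqref{eq:BL},
\begin{align*}
\gamma(F_{t+1})\leq(\delta+\gamma(F_t))^{1+2\alpha}.
\end{align*}
Start at $t=m$. Each step replaces an exponent $a'$ of $\delta$ by $(1+2\alpha)\min\{1,a'\}$. Hence $\gamma(F_t)\leq K\delta^{1+2\alpha}$ for some $t$ that depends only on the subspaces.

By~\eqref{eq:basic} and the Cauchy--Schwarz inequality, $\int_Bfd\gamma\leq\ell^{1/3}$ and
\begin{align*}
\int_{F_t}fd\gamma\leq\gamma(F_t)+\sqrt{2v\gamma(F_t)}\leq K\delta^{1+\alpha}.
\end{align*}
Finally, use $\|\int fg\,d\gamma\|\leq\int fd\gamma\leq1$ and $2-2\langle g,g_*\rangle=\|g-g_*\|^2$ to obtain
\begin{align*}
\Big(\int fd\gamma\Big)^2-\Big\|\int fg\,d\gamma\Big\|^2&\leq\int f\|g-g_*\|^2d\gamma\\
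&\leq4t^2\tau^2+4\ell^{1/3}+K\delta^{1+\alpha}.
\end{align*}
The right side is at most $K(\ell^{1/3}+v^{1+\alpha})$.
\end{proof}

Now let $\cU$ be blind and put $\cK_i=\cU\cap\ker C_i$. Since $A|_\cU$ is expanding, we can identify $\cU$ with $\R^d$ so that its matrix $A_*$ satisfies $A_*A_*^\top\succ\lambda^2I$ for some $\lambda>1$. Fix an $\epsilon$-private public estimator and a time $t\geq1$.

\emph{Side information.} Since $W\succ0$, we may enlarge the probability space and write $\w[t-1]=\sigma_0\theta_0+\w'$. Here $\sigma_0>0$ is a constant, $\theta_0\sim\gamma$ lies in $\cU$, and $\w'$ is independent of $\theta_0$. Let $\cG_0$ be generated by $\x[0]$, $\w'$, all $\w[k]$ with $k\neq t-1$, and $\z[0:t-1]$. It is independent of $\theta_0$.

If $\theta'\sim\gamma$ and $o\sim\gamma_o:=\mathcal N(0,A_*A_*^\top-\lambda^2I)$ are independent, then $\theta=A_*^{-1}(\lambda\theta'+o)$ has law $\gamma$. Using fresh randomness, draw $(\theta_{k+1},o_k)$ from the conditional law of $(\theta',o)$ given $\theta=\theta_k$. Thus $A_*\theta_k=\lambda\theta_{k+1}+o_k$. Let $\cG_{k+1}$ be generated by $\cG_k$, $\z[t+k]$, and $o_k$. By induction,
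\begin{align}\label{eq:zoom}
\x[t+k]=\mathbf a_k+\sigma_0\lambda^k\theta_k,
\end{align}
where $\mathbf a_k$ is $\cG_k$-measurable. So is $\hx[t+k]$. Let $f_k\geq0$ be the square root of the conditional density of $\theta_k$ given $\cG_k$, relative to $\gamma$. Put $v_k=1-(\int f_kd\gamma)^2$, so that $v_0=0$.

\emph{One step.} Condition on $\cG_k$. By~\eqref{eq:zoom}, the laws $Q_{t+k,i}$ are functions of $\theta_k$. Since $V_i\succ0$, they are all dominated by one probability measure $\mu$, namely $\overline Q_{t+k}$ evaluated at state zero. Let $g_i(\theta),g(\theta)\in L^2(\mu)$ be the square roots of the densities of $Q_{t+k,i}$ and $\overline Q_{t+k}$. Then $g_i$ is invariant under $\cK_i$, and $\|g-g_i\|^2\leq\KL(Q_{t+k,i}\|\overline Q_{t+k})$. Lemma~\ref{lem:rigid} applies with $f=f_k$ and $\ell=\E\{\ell_{t+k}|\cG_k\}/\min_ip(i)$.

The message has density $b(z)=\int f_k(\theta)^2g(\theta)(z)^2d\gamma(\theta)$. After message $z$, the root density of $\theta_k$ is $\tilde f(\theta)=f_k(\theta)g(\theta)(z)/\sqrt{b(z)}$. Therefore
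\begin{align*}
\E\Big\{\Big(\int\tilde fd\gamma\Big)^2\Big|\,\cG_k\Big\}=\Big\|\int f_kg\,d\gamma\Big\|^2.
\end{align*}
Given the message, $(\theta_{k+1},o_k)$ has root density $\tilde f(A_*^{-1}(\lambda\theta'+o))$ relative to $\gamma\otimes\gamma_o$. By the same computation, the mean of $(\int f_{k+1}d\gamma)^2$ over $o_k$ equals
\begin{align*}
\int\Big(\int\tilde f(A_*^{-1}(\lambda\theta'+o))\,d\gamma(\theta')\Big)^2d\gamma_o(o).
\end{align*}
By Jensen's inequality, this is at least $(\int\tilde fd\gamma)^2$. We conclude that
\begin{align}\label{eq:drift}
\E\{v_{k+1}|\cG_k\}\leq v_k+Kv_k^{1+\alpha}+K\,\E\{\ell_{t+k}|\cG_k\}^{1/3}.
\end{align}

\emph{Many steps.} Put
\begin{align*}
\delta=\epsilon^{1/(3+3\alpha)},\qquad N=\lfloor c_0\delta^{-\alpha}\rfloor,
\end{align*}
where $c_0>0$ is a small constant. Call $t$ good if $\sum_{k<N}\E\ell_{t+k}\leq2N\epsilon$. By~\eqref{eq:chain} and Markov's inequality, the good times have lower density at least $1/2$. For good $t$, stop at the first $k$ with $v_k>\delta$. Summing~\eqref{eq:drift} and using the concavity of the cube root gives
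\begin{align*}
\delta\,\P\Big\{\max_{k\leq N}v_k>\delta\Big\}\leq KN(\delta^{1+\alpha}+\epsilon^{1/3})\leq2Kc_0\delta.
\end{align*}
Choose $c_0=1/(4K)$. Then $v_N\leq\delta$ with probability at least $1/2$. On that event, the conditional law of $\theta_N$ is within $\sqrt{v_N}\leq\sqrt\delta$ of $\gamma$ in total variation. For small $\epsilon$, it therefore gives mass at most $3/4$ to every ball of radius one. By~\eqref{eq:zoom}, $\E\|\e[t+N]\|^2\geq c\lambda^{2N}$. Averaging over the good times gives $\mathfrak P\geq c\lambda^{2N}$. This proves the lower bound with $\beta=\alpha/(3+3\alpha)$.

\section{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}
Detectability gives $q_j>0$ and $r_j\geq1$. Fix $\eta>0$ smaller than $1/2$ and than every $1-q_j$. In this proof, constants may depend on $\eta$. Consider an $\epsilon$-private public estimator with $\epsilon\leq1/2$ and $\mathfrak P<\infty$.

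\emph{Revealing messages are rare.} The adversary's posterior for $\s[k]$ is
\begin{align*}
\pi_k(i)=p(i)\frac{dQ_{k,i}}{d\overline Q_k}(\z[k]),
\end{align*}
and $\E\KL(\pi_k\|p)=\E\ell_k$. For each $k$, the events $B_{k,j}=\{\pi_k(\S_j)>1-\eta\}$ are disjoint. On $B_{k,j}$, we have $\KL(\pi_k\|p)\geq d_j$, where $d_j$ is the relative entropy of Bernoulli$(1-\eta)$ with respect to Bernoulli$(q_j)$. With $b_j=\liminf_T\frac1T\sum_{k<T}\P(B_{k,j})$, equation~\eqref{eq:chain} gives
\begin{align}\label{eq:budget}
\sum_jd_jb_j\leq\epsilon.
\end{align}

\emph{Information must flow.} Fix $j$. Split $\x[0]$ and each $\w[k]$ into two independent Gaussian vectors, the first of which is nondegenerate on $\cV_j$. This gives $\x[k]=\bu[k]+\x'[k]$, where $\bu[k]\in\cV_j$ and the two processes are independent. Let $\cG_k$ be generated by the whole process $\x'$ and by $\z[0:k-1]$. Put $I_k=I(\bu[k];\z[k]|\cG_k)$. Adding independent noise cannot decrease entropy, so
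\begin{align*}
H(\bu[k+1]|\cG_{k+1})\geq H(\bu[k]|\cG_k)-I_k+h(A|_{\cV_j}).
\end{align*}
The vector $\hx[T]-\x'[T]$ estimates $\bu[T]$ with mean-square error $\E\|\e[T]\|^2=O(T)$. Hence $H(\bu[T]|\cG_T)\leq O(\ln T)$, and
\begin{align}\label{eq:rate}
\liminf_{T\to\infty}\frac1T\sum_{k<T}I_k\geq h(A|_{\cV_j}).
\end{align}

\emph{Other messages carry little information.} For any $\cG_k$-measurable law $R$, we have $I_k\leq\E\ln\frac{d\overline Q_k}{dR}(\z[k])$. We take $R=(1-\epsilon)R'+\epsilon R''$, with $R'$ and $R''$ as follows.

Let $R'=\sum_{i\notin\S_j}p(i)Q_{k,i}/(1-q_j)$. It is $\cG_k$-measurable because these sensors do not see $\bu[k]$. Its density relative to $\overline Q_k$, at $\z[k]$, is
\begin{align*}
\rho=\frac{1-\pi_k(\S_j)}{1-q_j}.
\end{align*}
Write $B=B_{k,j}$. Since $\E\rho=1$ and $\rho\leq1$ on $B$, we have $\E\{(1-\rho)1_{B^c}\}\leq0$. On $B^c$, we have $\rho\geq\eta$, and so
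\begin{align*}
-\ln\rho\leq\frac1\rho-1\leq(1-\rho)+\frac{(1-\rho)^2}{\eta}.
\end{align*}
Pinsker's inequality gives $(1-\rho)^2\leq K\KL(\pi_k\|p)$. Therefore
\begin{align}\label{eq:quiet}
\E\{-1_{B^c}\ln\rho\}\leq K\,\E\ell_k.
\end{align}

To define $R''$, let $\Pi$ be the orthogonal projection onto the $r_j$-dimensional orthogonal complement of $\cV_j\cap\ker C$ in $\cV_j$. Since $V_i\succ0$, each $\mathbf v_i$ is distributed as $C_i\boldsymbol\zeta$ plus independent Gaussian noise, where $\boldsymbol\zeta$ is an isotropic Gaussian of small fixed variance on the range of $\Pi$. Thus $\overline Q_k$ is the output law of a $\cG_k$-measurable channel with input $\Pi\bu[k]+\boldsymbol\zeta$. Let $R''$ be the output law when the input has independent Cauchy coordinates of scale $\sigma\geq1$, centered at $\Pi(\hx[k]-\x'[k])$. The inequality
\begin{align*}
1+(a+b)^2/\sigma^2\leq2(1+a^2)e^{b^2/\sigma^2}
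\end{align*}
bounds the ratio of the two input densities, coordinate by coordinate. It gives, as measures,
\begin{align}\label{eq:loud}
\overline Q_k\leq(K\sigma)^{r_j}\exp(\|\e[k]\|^2/\sigma^2)\,R''.
\end{align}

Use $R\geq(1-\epsilon)R'$ and~\eqref{eq:quiet} on $B^c$. Use $R\geq\epsilon R''$ and~\eqref{eq:loud} on $B$. This yields
\begin{align*}
I_k\leq2\epsilon+K\,\E\ell_k+\P(B_{k,j})\,r_j\ln\frac{K\sigma}{\epsilon}+\frac{\E\|\e[k]\|^2}{\sigma^2}.
\end{align*}
Choose $\sigma^2=(1+\mathfrak P)/\epsilon$ and average over $k$. By~\eqref{eq:rate},
\begin{align*}
h(A|_{\cV_j})\leq K\epsilon+b_jr_j\ln(K\sigma/\epsilon).
\end{align*}
Multiply by $d_j/r_j$, sum over $j$, and apply~\eqref{eq:budget}:
\begin{align*}
\sum_j\frac{d_j\,h(A|_{\cV_j})}{r_j}\leq\frac\epsilon2\ln(1+\mathfrak P)+\frac{3\epsilon}2\ln\frac1\epsilon+K\epsilon.
\end{align*}
Take the infimum over estimators and let $\epsilon\to0$. Then let $\eta\to0$, so that $d_j\to\ln(1/q_j)$.

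\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Each pair $(A_j,G_j)$ is detectable, because $(A,C)$ is. If the right side of~\eqref{eq:exact} is zero, the lower bound follows from $D(\epsilon)\geq\trace W$. Otherwise, apply Proposition~\ref{prop:entropy} to the sites with $h_j>0$. In case (i), let $\cV_j$ be the unstable subspace of $A_j$, so that $r_j=1$. In case (ii), let $\cV_j$ be spanned by the real and imaginary parts of a dominant eigenvector, so that $r_j=\dim\cV_j$. In both cases $h(A|_{\cV_j})/r_j=h_j$. It remains to construct an estimator.

\emph{The estimator.} Fix $\delta\in(0,1)$ and let $\tau$ be large. Constants may depend on $\delta$, but not on $\tau$. Each contributor adds noise to bring its measurement covariance up to a common value $\bar vI$. Each site has its own public Kalman predictor, with covariance $P_j[k]$, which uses only the reports from that site. Site $j$ is
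\begin{itemize}
\item \emph{urgent} if $\|P_j[k]\|>\Lambda:=e^{2\tau+\sqrt\tau}$;
\item \emph{open} if it is not urgent and $\|G_jP_j[k]G_j^\top\|\geq e^{2\tau}$;
\item \emph{closed} otherwise.
\end{itemize}
A contributor at site $j$ tosses a private coin with heads probability $\delta$. It reports $j$ and its padded measurement if the site is urgent, or if the site is open and the coin shows heads. Otherwise the message is blank.

The pattern of reports depends only on the selections and the coins. Given these, $P_j[k]$ is the true error covariance. Assumption~\ref{as:kalman} remains valid with the padded noises and the block-diagonal parts of $X_0$ and $W$, as noted in Appendix~\ref{app:prelim}. Lemma~\ref{lem:skip}, applied to each site, therefore gives
\begin{align}\label{eq:error}
\mathfrak P\leq Ke^{2\tau+\sqrt\tau}.
\end{align}

\emph{Urgency is rare.} Consider a run of $n$ consecutive steps in which site $j$ is visited and the coin shows heads. A given window is such a run with probability $(\delta q_j)^n$. At each step of the run, either there is a report or the site is closed. In both cases, the reports determine $G_j\x^j[k]$ with mean-square error at most $Ke^{2\tau}$. By detectability, as in Lemma~\ref{lem:word}, the run ends with $\|P_j\|\leq Ke^{2\tau}$. The norm grows by at most a constant factor per step. So the site is not urgent during the next $c\sqrt\tau$ steps, nor during the first $c\sqrt\tau$ steps after time zero. Disjoint windows are independent, and hence for all $k$
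\begin{align}\label{eq:urgent}
\P\{\text{some site is urgent at time }k\}\leq Ke^{-c\sqrt\tau}.
\end{align}

\emph{Leakage per report.} Suppose that no site is urgent, and let $q$ be the sum of $q_j$ over the open sites. A report from site $j$ changes the adversary's belief from $p$ to $p(\cdot|\S_j)$, which has relative entropy $\ln(1/q_j)$. A blank has probability $1-\delta q$. Its posterior has $\chi^2$-divergence $\delta^2q(1-q)/(1-\delta q)^2$ from $p$, so it contributes at most $\delta^2q$ to $\ell_k$. Thus
\begin{align}\label{eq:perreport}
\ell_k\leq\sum_{j\text{ open}}\delta q_j\Big(\ln\frac1{q_j}+\delta\Big).
\end{align}
Here $\delta q_j$ is the conditional probability of a report from the open site $j$.

\emph{Number of reports.} Let $N_j(T)$ count the reports made before time $T$ from site $j$ while it is open. We claim that, on every sample path,
\begin{align}\label{eq:count}
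N_j(T)\leq1+\frac{(h_j+\delta)T+K}{\tau-K}.
\end{align}
In case (ii), a report resets $\|P_j\|$ to at most $K$. After $\Delta$ more steps, the norm is at most $Ke^{2(h_j+\delta)\Delta}$. This gives~\eqref{eq:count}.

In case (i), we track the determinant. Let $W_j$ be the $j$th diagonal block of $W$. For $\Delta\geq1$, put $\Gamma_\Delta=\sum_{l<\Delta}A_j^lW_j(A_j^l)^\top$. Hadamard's inequality in a Jordan basis gives $\ln\det\Gamma_\Delta\leq2(h_j+\delta)\Delta+K$. The last term of the sum shows that $\Gamma_\Delta\succeq cA_j^\Delta(A_j^\Delta)^\top$, so $(A_j^\Delta)^\top\Gamma_\Delta^{-1}A_j^\Delta\preceq KI$. Every covariance $P$ of the filter, before or after a measurement update, satisfies $P\succeq cI$. Therefore
\begin{align*}
\det(A_j^\Delta P(A_j^\Delta)^\top+\Gamma_\Delta)&\leq\det\Gamma_\Delta\det(I+KP)\\
&\leq Ke^{2(h_j+\delta)\Delta}\det P.
\end{align*}
Uncounted reports only decrease the covariance. So $\ln\det P_j$ increases by at most $2(h_j+\delta)\Delta+K$ between counted reports that are $\Delta$ steps apart, and likewise before the first one. Each counted report decreases it by
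\begin{align*}
\ln(1+G_jP_jG_j^\top/\bar v)\geq2\tau-\ln\bar v.
\end{align*}
Since $\ln\det P_j$ is bounded below, \eqref{eq:count} follows.

\emph{Conclusion.} Put $\kappa_\delta=\sum_j(h_j+\delta)(\ln(1/q_j)+\delta)$. Combining~\eqref{eq:chain} with \eqref{eq:urgent}--\eqref{eq:count} gives
\begin{align*}
\mathfrak I\leq\frac{\kappa_\delta}{\tau-K}+Ke^{-c\sqrt\tau}.
\end{align*}
With $\tau=(\kappa_\delta+\delta)/\epsilon$, the estimator is $\epsilon$-private for all small $\epsilon$. By~\eqref{eq:error}, $\limsup_{\epsilon\to0}\epsilon\ln D(\epsilon)\leq2(\kappa_\delta+\delta)$. Letting $\delta\to0$ completes the proof.

\end{document}
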